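# Approximating probabilistic automata by residual automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic automaton is *residual* when each of its states generates a residual language of the distribution generated by the whole automaton. Some probabilistic automata have no residual equivalent. We ask how many states a residual automaton needs in order to come within distance $\delta$ of a given probabilistic automaton. Over any alphabet with at least two letters, the worst-case answer is $(\log 1/\delta)^{1/2+o(1)}$. More precisely, $O(\sqrt{\log 1/\delta})$ states always suffice, and a two-state example requires $\Omega(\sqrt{\log (1/\delta)/\log\log (1/\delta)})$ states. For $\delta=0$, we show that it is undecidable whether a residual equivalent exists.

## 1 Introduction

A sample drawn from a stochastic language $p$ gives information on the residual languages $u^{-1}p$, that is, on the distributions of what follows a prefix $u$. It gives no direct information on the hidden states of a probabilistic automaton (PA) generating $p$. *Probabilistic residual automata* (PRA), whose states generate residual languages, were introduced in grammatical inference for this reason [ELDD02, DE03]. Denis and Esposito [DE06] showed that PRA generate exactly the stochastic languages whose residuals span a finitely generated cone. They also gave a two-state PA which has no equivalent PRA.

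Inference only aims at an approximation of the target, so it is natural to ask how much this strict inclusion costs. Let $N(p,\delta)$ be the least number of states of a PRA which generates a stochastic language within $\ell_1$ distance $\delta$ of $p$. *If $p$ is generated by a PA, how fast can $N(p,\delta)$ grow as $\delta$ tends to $0$?*

One may expect the answer $\log 1/\delta$. Indeed, we can discard a prefix of about that length and use its extensions to name the states. We show that the right exponent is $1/2$. If the alphabet has at least two letters and $p$ is generated by a PA with $n$ states, then for small $\delta$,
$$N(p,\delta)\le C\,n\sqrt{\log 1/\delta},$$
where $C$ is an absolute constant. Conversely, the two-state example of [DE06], with letters drawn uniformly, satisfies
$$N(p,\delta)\ge c\sqrt{\frac{\log 1/\delta}{\log\log 1/\delta}}.$$
We do not close the remaining factor $\sqrt{\log\log 1/\delta}$ in general. It disappears when the ratio of the approximation to $p$ is required to grow subexponentially with the length of the word.

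Both bounds come from a simpler question: how close to a source of independent uniform letters can a PA with $m$ states be, if it gives probability zero to some word? We show that the distance lies between $e^{-O(m^2\log m)}$ and $e^{-\Omega(m^2)}$.

Our construction starts from the usual way of making a small nondeterministic automaton reject only very long words, which is to look for an error in a written computation [MS72, EKSW05]. Residual automata whose states are isolated only by very long words are also known [DLT02, DE06]. These constructions control the support of a series. Here, the weights of the accepting paths of every short word must also add up to $1$ with great precision. The lower bound compares two Euclidean norms in a common orthogonal basis, an idea used by Bochi [Boc03] for the joint spectral radius.

Quantitative questions have been studied for neighbouring pairs of models, such as deterministic predictors and hidden Markov models [MC17], or hidden Markov models and noisy quantum processes [FLW22]. We know of no earlier bound on $N(p,\delta)$.

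We also treat the case $\delta=0$. It is undecidable whether a PA is equivalent to a PRA, which settles one of the problems listed in [DE06, Section 4]. Residuality is known to be undecidable in the different setting of nominal automata [MS19].

Section 2 fixes the notation. Section 3 shows how to forbid a word at small cost. Section 4 shows how an approximation on short words extends to long words. The results on PRA are derived in Section 5.

## 2 Preliminaries

### 2.1 Rational series

A *series* is a function $r:\Sigma^*\to\mathbb R$. The empty word is $\varepsilon$. We write $rr'$ for the Cauchy product, $1$ for its unit, and $r\odot r'$ for the pointwise product. When $r(\varepsilon)=0$, we put $r^*=\sum_{i\ge0}r^i$. The series equal to $1$ on every word is denoted by $\mathbf 1$.

For a word $u$, let $\dot ur(v)=r(uv)$. The *rank* of $r$ is the dimension of the span of the series $\dot ur$. We use the two norms
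$$\|r\|=\sum_w|r(w)|,\qquad |r|_\kappa=\sup_w|r(w)|e^{-\kappa|w|}.$$

A series is *$m$-positive* if $r(w)=\lambda\mu(w)\gamma$ for a linear representation of dimension at most $m$ with nonnegative entries. We view such a representation as an automaton, whose state $s$ generates $r_s(w)=(\mu(w)\gamma)[s]$.

Let $r$ be $m$-positive and let $r'$ be $m'$-positive. By the classical constructions [SS78], $r+r'$ and $rr'$ are $(m+m')$-positive, $r^*$ is $(m+1)$-positive, and $r\odot r'$ is $mm'$-positive.

A word $u$ *reaches* the states in the support of $\lambda\mu(u)$. It *isolates* $s$ if it reaches $s$ and no other state. By the subset construction, the set of states reached by any word is also the set reached by some word of length less than $2^m$.

### 2.2 Stochastic languages and automata

A *stochastic language* is a nonnegative series $p$ with $\|p\|=1$. Its *residual languages* are the series $u^{-1}p=\dot up/\|\dot up\|$, for $\dot up\neq0$.

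A *PA* is a trimmed nonnegative automaton whose initial weights sum to $1$, and in which the terminal and outgoing weights of each state sum to $1$. It generates a stochastic language whose length distribution has an exponential tail [DE06, Section 2.3]. A trimmed nonnegative automaton generating $r$, with $0<\|r\|<\infty$, becomes a PA for $r/\|r\|$ when each state is rescaled by $\|r_s\|$ and the initial weights are divided by $\|r\|$. This *normalization* does not change which states a word reaches.

A *PRA* is a PA each of whose states generates a residual of its language.

**Proposition 1** ([DE06, Sections 2.3 and 4.3])**.**

1. *A stochastic language is generated by a PRA if and only if the convex cone spanned by its residuals is finitely generated.*
2. *A PA in which every state is isolated by some word is a PRA.*
3. *Every PRA is equivalent to a PRA with no more states in which every state is isolated by some word.*

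**Example 1.** Let
$$p_0(w)=\tfrac14\,(2|\Sigma|)^{-|w|}\left(1+\tfrac32\,2^{-|w|}\right).$$
This stochastic language is generated by a PA with two states. For a one-letter alphabet, it is Example 1 of [DE06].

## 3 Forbidding a word at small cost

In this section, we build an $O(k)$-positive series which is within about $2^{-k^2}$ of $1$ on short words and vanishes on all the extensions of one word.

### 3.1 Families of series

All series in this section depend on an integer $k\ge2$, and constants do not depend on $k$. We say that $f$ is

- *moderate* if $|f(w)|\le k^{Ck}e^{C|w|/k}$ for some constant $C$ and all $w$;
- *negligible* if $2^{k^2}f$ is moderate;
- *cheap* if it is moderate and $O(k)$-positive.

Since $|w|+1\le ke^{|w|/k}$, sums and Cauchy products of a bounded number of moderate series are moderate. The same holds for cheap series. The product of a moderate series and a negligible one is negligible.

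We first work over the alphabet $\Gamma=\{0,1,\diamond,\#\}$. A *block* is a word of $B=\{0,1\}^*\diamond$. Let $I$ be the characteristic series of $B$, so that $I^*$ is that of $B^*$. Put $\tau=2^{-k}$, and define $x$ and $U$, supported in $B^*$, by
$$x(v)=\tau n,\qquad U(v)=1-\tau n\qquad(v\in B^n).$$
The series $x=\tau I^*II^*$ is $O(1)$-positive. Let $z\in B^*$ list the integers $0,1,\dots,2^k-1$, each written on $k$ bits with the least significant bit first. Thus $U(z)=0$.

Let $\mathcal P$ be the class of series supported in $B^*$ which differ by a negligible series from a cheap series supported in $B^*$. Let $\mathcal P_0$ be the subclass for which the cheap series can be chosen to vanish *exactly* at $z$. We use the same notation for series supported in $(B^*\#)^j$, for a fixed $j$, with $(z\#)^j$ in place of $z$.

Both classes are closed under linear combinations with constant nonnegative coefficients. If $f_1,\dots,f_j\in\mathcal P$ are supported in $B^*$, then the series
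$$v_1\#\cdots v_j\#\ \longmapsto\ f_1(v_1)\cdots f_j(v_j)\tag{1}$$
belongs to $\mathcal P$. It belongs to $\mathcal P_0$ as soon as one of the $f_i$ does.

**Lemma 1.** *The series $\frac12I^*-x$ belongs to $\mathcal P$, and hence so does $U$.*

*Proof.* Use a counter which starts at $0$ and is incremented with probability $2k\tau$ at the end of each block. After $n$ blocks, its value $\xi$ is binomial with mean $2k\tau n$. The series
$$H(v)=\tfrac12\,\mathbb E\max(1-\xi/k,\,0)\qquad(v\in B^*)$$
is cheap, since only values below $k$ have to be stored. Moreover,
$$0\le H(v)-\left(\tfrac12-\tau n\right)=\frac{\mathbb E\max(\xi-k,0)}{2k}\le\mathbb E\binom{\xi}{k+1}\le\frac{(2k\tau n)^{k+1}}{(k+1)!}\le(2k^2\tau)^{k+1}e^{n/k}.$$
The difference is therefore negligible. ∎

### 3.2 Checking a binary counter

The series $H$ approximates well, but it does not vanish at $z$. To obtain a zero, we use the probability that a random test finds an error in the list of integers.

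**Lemma 2.** *There exists $P\in\mathcal P_0$ such that*
$$I^*-P\in\mathcal P,\qquad P-\tfrac1{22}I^*\in\mathcal P,\qquad U+13P\in\mathcal P_0.$$

*Proof.* For a block $b$ and $1\le i\le k$, let $b[i]$ be its $i$-th bit, or $0$ if it has fewer than $i$ bits. Put $b[k+1]=0$ and
$$\operatorname{val}(b)=\tau\sum_{i=1}^k2^{i-1}b[i].$$
Let $b^+[1],\dots,b^+[k+1]$ be the binary digits of $2^k\operatorname{val}(b)+1$. For $\alpha,\beta\in\{0,1\}$, define a series supported in $B^2$ by
$$h_{\alpha\beta}(bb')=\sum_{i\,:\ b^+[i]=\alpha,\ b'[i]=\beta}2^{\,i-k-2}.$$

These four series are cheap. An automaton reads $b$ while storing the position and the carry. It guesses $i$ on reading the $i$-th bit, with weight $2^{i-k-2}$, and checks that $b^+[i]=\alpha$. The index $k+1$ is guessed at the $k$-th bit, and if the block ends earlier, the remaining indices are guessed at $\diamond$. The automaton keeps $i$ until the end of $b$, then counts it down in $b'$ to check that $b'[i]=\beta$. Each of these stages needs $O(k)$ states.

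Put $D=h_{01}+h_{10}$ and $c=2(h_{01}-h_{10})$. Then
$$c(bb')=\operatorname{val}(b')-\operatorname{val}(b)-\tau.$$
The series $D$, $2D+c$ and $2D-c$ are cheap, and they vanish on any two consecutive blocks of $z$. The series $\bar D=I^2-D=h_{00}+h_{11}+\frac\tau2I^2$ is cheap too.

Define $E$ on $B^*$ by $E(\varepsilon)=1$ and
$$E(b_1\cdots b_n)=\operatorname{val}(b_1)+\bigl(1-\tau-\operatorname{val}(b_n)\bigr).$$
Since $1-\tau-\operatorname{val}(b)$ is the value of the complemented bits, both $E$ and $2I^*-E$ are cheap. Also, $E(z)=0$. With $\Delta=I^*cI^*$, a telescoping sum gives
$$U=\Delta+E.\tag{2}$$

The test repeatedly either skips one block or compares two blocks. Put
$$M=\tfrac12(I+\bar D),\qquad F=M^*\left(1+\tfrac12I\right),\qquad F'=1+\tfrac12M^*\bar D,\qquad Q=\tfrac12M^*DI^*.$$
From $(1-M)I^*=1+\frac12I+\frac12DI^*$ and $M^*(1-M)=1$, we get
$$I^*=F+Q,\qquad F+F'=2M^*.$$
In particular, the coefficients of $M^*$ lie in $[0,1]$. Hence $M^*$, $F$, $F'$ and $Q$ are cheap, and $Q(z)=0$. The same two identities give
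$$\Delta=FcI^*+\tfrac12M^*D\Delta,\qquad 8Q=2(F+F')DI^*.$$
Together with (2), this yields
$$\begin{aligned}
10Q+\Delta&=F(2D+c)I^*+2F'DI^*+\tfrac12M^*D\bigl((2I^*-E)+U\bigr),\\
9Q-\Delta&=F(2D-c)I^*+2F'DI^*+\tfrac12M^*D\,(x+E).
\end{aligned}$$
The second right-hand side is cheap. The first becomes cheap when $U$ is replaced with $H+\frac12I^*$, which is a negligible change. It then vanishes at $z$, because each term has a factor $D$ or $2D+c$ applied to two consecutive blocks. Hence $9Q-\Delta\in\mathcal P$ and $10Q+\Delta\in\mathcal P_0$.

Now let $P=(9Q+E)/11$. It belongs to $\mathcal P_0$, and the three assertions follow from
$$\begin{aligned}
11(I^*-P)&=9F+(2I^*-E),\\
11\left(P-\tfrac1{22}I^*\right)&=(9Q-\Delta)+\left(\tfrac12I^*-x\right),\\
U+13P&=(10Q+\Delta)+\tfrac7{11}Q+\tfrac{24}{11}E.
\end{aligned}$$
∎

### 3.3 Approximating the constant series

We now remove the unwanted term $13P$ by running the test a fixed number of times beforehand. Fix $j$ such that $(21/22)^j\le1/27$. Let $W=(B^*\#)^{j+1}$ and $Z=(z\#)^{j+1}$. Define $S$, supported in $W$, by
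$$S(v_1\#\cdots v_j\#v\#)=U(v).$$

**Lemma 3.** *The series $S$ belongs to $\mathcal P_0$.*

*Proof.* Put $A=I^*-P$, $\Pi_i=A(v_1)\cdots A(v_i)$ and $\Pi=\Pi_j$, with $\Pi_0=1$. We have
$$1-\Pi=\sum_{i=1}^j\Pi_{i-1}P(v_i),\qquad
\left(\tfrac{21}{22}\right)^j-\Pi=\sum_{i=1}^j\Pi_{i-1}\left(P(v_i)-\tfrac1{22}\right)\left(\tfrac{21}{22}\right)^{j-i}.$$
By Lemma 2 and (1), the functions $\Pi$ and $1-27\Pi$ belong to $\mathcal P$, and $1-\Pi$ belongs to $\mathcal P_0$. Finally,
$$U(v)=(1-\Pi)\left(\tfrac12-x(v)\right)+\tfrac12(1-\Pi)A(v)+\Pi\bigl(U(v)+13P(v)\bigr)+\tfrac12(1-27\Pi)P(v).$$
Each of the four terms has one factor in $\mathcal P_0$ and the other in $\mathcal P$. ∎

On short words of $W$, the series $S$ differs from $1$ by about $2^{-k}$. This defect is computed by a bounded number of states. We can therefore raise it to the power $k$ while using a single copy of the automaton for $S$.

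**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $a,b$ be distinct letters of an alphabet $\Sigma$. For every $k\ge2$, there exist a $Ck$-positive series $g$ over $\Sigma$ and a word $\zeta\in\{a,b\}^*$ without factor $a^{2k+3}$ such that, for all $w\in\Sigma^*$,*
$$g(\zeta w)=0\qquad\text{and}\qquad|g(w)-1|\le2^{-k^2}k^{Ck}e^{C|w|/k}.$$

*Proof.* Let $\tilde S$ be a cheap series supported in $W$ such that $\tilde S(Z)=0$ and $\tilde S-S$ is negligible. Define the $O(1)$-positive series $X$, supported in $W$, by $X(v_1\#\cdots v_j\#v\#)=x(v)$. Let $Y$ be the characteristic series of the regular set of words having no prefix in $W$. Put
$$g_0=(1+X+\dots+X^{k-1})(Y+\tilde S\,\mathbf 1).$$
The first factor is $O(k)$-positive by Horner's rule. Hence $g_0$ is $O(k)$-positive.

The set $W$ is a prefix code with characteristic series $S+X$, so $\mathbf 1=Y+(S+X)\mathbf 1$. It follows that
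$$g_0=\mathbf 1-X^k\mathbf 1+(1+X+\dots+X^{k-1})(\tilde S-S)\mathbf 1.$$
Since $X^i(w)\le(\tau|w|)^i\le\tau^i\,i!\,k^ie^{|w|/k}$, the series $1+X+\dots+X^{k-1}$ is moderate and $X^k$ is negligible. Thus $g_0-\mathbf 1$ is negligible.

For $i<k$, the only prefix of $Z^kw$ in $W^i$ is $Z^i$. The remaining suffix begins with $Z$, so both $Y$ and $\tilde S\mathbf 1$ vanish on it. Hence $g_0(Z^kw)=0$.

To pass to $\Sigma$, treat every letter other than $a$ as $b$. Decode $aa,ab,ba,bb$ as $0,1,\#,\diamond$, ignore a last unpaired letter, and apply $g_0$. This triples the number of states. Let $\zeta$ encode $Z^k$. Any $k+2$ consecutive letters of $Z^k$ include a $\diamond$, so $a^{2k+3}$ is not a factor of $\zeta$. ∎

## 4 From short words to long words

A small $\ell_1$ distance gives relative accuracy only on short words, whereas the words which isolate states may have length close to $2^m$. In this section, we bound the loss of accuracy between these two scales.

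### 4.1 Series of bounded rank

We need a fact about products of matrices.

**Lemma 4.** *Let $\nu_0,\nu$ be norms on $\mathbb R^d$ and let $R\ge1$. Suppose that each of $M_1,\dots,M_n$ has operator norm at most $1$ for $\nu_0$ and at most $R$ for $\nu$. Then $M_1\cdots M_n$ has operator norm at most $(4d^2Rn)^{2d}$ for $\nu$.*

*Proof.* We use the following observation twice. Suppose that all products of consecutive terms of a sequence of $n$ matrices have norm at most $K\ge1$. Change each term by at most $1/(2Kn)$ in norm. By expansion, the new products have norm at most $K(1+\frac1{2n})^n\le2K$.

By John's theorem [Joh48], there are Euclidean norms $\nu_0'$ and $\nu'$ within a factor $\sqrt d$ of $\nu_0$ and $\nu$. Choose a basis $(e_i)$ which is orthonormal for $\nu_0'$ and orthogonal for $\nu'$, with $s_i=\nu'(e_i)$ nondecreasing. Matrices act on row vectors. In this basis, all products have spectral norm at most $\sqrt d$, and each matrix $M$ of the sequence satisfies
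$$|M[i,j]|\le\sqrt d\,\min(1,Rs_i/s_j).\tag{3}$$

Put $\Lambda=4d^2Rn$. Cut $\{1,\dots,d\}$ into intervals, with a cut after $i$ whenever $s_{i+1}>\Lambda^2s_i$. By (3), the part of $M$ above the resulting block diagonal has norm at most $d^{3/2}R/\Lambda^2$. Delete this part. By the observation, products of consecutive resulting block triangular matrices have norm at most $2\sqrt d$. The same is then true of products of their block diagonal parts.

Let $t_1=s_1$. Let $t_{i+1}/t_i$ be $s_{i+1}/(\Lambda s_i)$ at a cut and $1$ elsewhere. In the basis $(e_i/t_i)$, the entries of $M$ are $M[i,j]t_j/t_i$, so the diagonal blocks are unchanged. Above them we have $t_j/t_i\le s_j/(\Lambda s_i)$, and below them we have $t_j/t_i\le1/\Lambda$. By (3), the part of $M$ outside the diagonal blocks now has norm at most
$$d^{3/2}R/\Lambda=1/(4\sqrt d\,n).$$
By the observation, $M_1\cdots M_n$ has spectral norm at most $4\sqrt d$ in this basis. Since $1\le s_i/t_i\le\Lambda^{2d-2}$, its norm for $\nu$ is at most $4d\Lambda^{2d-2}\le\Lambda^{2d}$. ∎

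**Lemma 5.** *Let $r$ have rank at most $d\ge1$, let $0\le\sigma<\kappa'$, and let $\kappa>0$. If $|r|_\sigma$ is finite, then*
$$|r|_{\kappa'}\le\left(8d^3e^{\kappa+1}\max\left(1,\frac{\kappa}{\kappa'-\sigma}\right)\right)^{2d}|r|_\kappa.$$

Note that the bound does not involve the value of $|r|_\sigma$.

*Proof.* We may assume that $\kappa>\kappa'$. Both $|\cdot|_\sigma$ and $|\cdot|_\kappa$ are norms on the span of the series $\dot ur$. For $|u|\le\lceil1/\kappa\rceil$, the operator $e^{-\sigma|u|}\dot u$ has norm at most $1$ for the first and at most $R=e^{\kappa+1}$ for the second.

A word $w$ is a product of at most $1+\kappa|w|$ such words $u$. Lemma 4 gives
$$|r(w)|e^{-\sigma|w|}\le\bigl(4d^2R(1+\kappa|w|)\bigr)^{2d}|r|_\kappa.$$
Now use the inequality $(1+y)^{2d}e^{-\theta y}\le(2d/\theta)^{2d}$, with $y=\kappa|w|$ and $\theta=(\kappa'-\sigma)/\kappa\le1$. ∎

### 4.2 Nonnegative automata

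A rarely visited state can make the error grow exponentially. Such states must be deleted before Lemma 5 can be applied with a small $\sigma$. Define the *growth rate* of a series by $\rho(g)=\inf\{\kappa\in\mathbb R:|g|_\kappa<\infty\}$.

**Lemma 6.** *Let $(\lambda,\mu,\gamma)$ be a nonnegative automaton with at most $m$ states, whose series has growth rate $\rho>0$. For every integer $t\ge1$, there are a state $s$ and a word $y$ such that*
$$t\le|y|\le mt\qquad\text{and}\qquad\mu(y)[s,s]\ge m^{-m}e^{\rho|y|}.$$

*Proof.* Give the edge $(s,s')$ the weight $\max_{|w|=t}\mu(w)[s,s']$. Let $\beta$ be the largest geometric mean of the weights along a simple cycle. It is positive, since the series has infinite support.

A path with $n$ edges has weight $O(\beta^n)$, and there are $O(m^n)$ such paths. Hence $e^{\rho t}\le m\beta$. Take for $y$ the concatenation of the maximizing words along an optimal simple cycle. ∎

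**Proposition 2.** *Let $f$ be a bounded series of finite rank and let $\kappa_0>0$. There is a constant $C$ with the following property. Suppose that a nonnegative automaton with $m$ states generates $g$, and that*
$$|g-f|_{\kappa_0}\le e^{-L},\qquad L\ge\max(m,2).$$
*Then one can delete states so that the resulting series $g'$ satisfies*
$$|g'(w)-f(w)|\le L^{Cm^2}e^{-L}\qquad\text{for all }|w|\le2^{m+1}.$$

*Proof.* Put $T=2^{m+1}$. The constants $C_1,C_2,\dots$ depend only on $f$ and $\kappa_0$. We delete states one at a time, and obtain series $g_i$ and numbers $\kappa_i\le2\kappa_0$ and $\eta_i\ge e^{-L}$ such that $|g_i-f|_{\kappa_i}\le\eta_i$. We start with $g_0=g$ and $\eta_0=e^{-L}$. Each $g_i-f$ has rank $O(m)$.

Let $\rho=\rho(g_i)$. Since $f$ is bounded and $0\le g_i\le g$, we have $\rho\le\min(\kappa_i,\kappa_0)$. We stop if $\rho<1/T$.

Otherwise, put $t=\lceil L/\rho\rceil\le(L+\kappa_0)/\rho$ and $\kappa'=\rho+1/(mt)$. Lemma 5, with $\sigma=\rho+1/(2mt)$, gives
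$$|g_i-f|_{\kappa'}\le\eta',\qquad\text{where }\eta'=(L\kappa_i/\rho)^{C_1m}\eta_i.$$

Take $s$ and $y$ from Lemma 6. Let $\omega(u,v)$ be the total weight of the paths for $uv$ which are in $s$ after reading $u$. Inserting $y$ gives
$$\omega(u,v)\,m^{-m}e^{\rho|y|}\le g_i(uyv)\le|f|_0+\eta'e^{\kappa'|uyv|}.$$
We have $e^{-\rho|y|}\le e^{-L}\le\eta'$ and $(\kappa'-\rho)|y|\le1$. Therefore
$$\omega(u,v)\le m^m(|f|_0+e)\,\eta'e^{\kappa'|uv|}.$$

Let $g_{i+1}$ be obtained by deleting $s$. Then $(g_i-g_{i+1})(w)$ is at most the sum of $\omega(u,v)$ over the $|w|+1$ factorizations $w=uv$. Moreover, $\kappa'\le3\rho/2$ and $(|w|+1)e^{-\rho|w|/2}\le1+2T$. So we can take
$$\kappa_{i+1}=2\rho,\qquad\eta_{i+1}=\left(2L\kappa_i/\kappa_{i+1}\right)^{C_2m}\eta_i.$$

The process stops after some number $n\le m$ of deletions. The ratios $\kappa_i/\kappa_{i+1}$ telescope, and $\kappa_n\ge2/T$ if $n>0$. Hence $\eta_n\le L^{C_3m^2}e^{-L}$.

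A last application of Lemma 5, with $\sigma=1/T$ and $\kappa'=2/T$, gives
$$|g_n-f|_{2/T}\le2^{C_4m^2}\eta_n.\tag{4}$$
This proves the claim for $|w|\le T$. ∎

We can now answer the question about forbidden words. Let $\pi(w)=\frac12(2|\Sigma|)^{-|w|}$.

**Corollary 1.** *Let $|\Sigma|\ge2$. Let $\delta_m$ be the infimum of $\|q-\pi\|$ over the languages $q$ which vanish on some word and are generated by a PA with at most $m$ states. Then*
$$e^{-O(m^2\log m)}\le\delta_m\le e^{-\Omega(m^2)}.$$

*Proof.* For the upper bound, normalize $\pi\odot g$, with $g$ as in Theorem 1.

For the lower bound, note that $q$ vanishes on a word of length less than $2^m$, and that deleting states preserves this zero. Put $e^{-L}=2\|q-\pi\|$. We may assume that $L\ge\max(m,2)$. Proposition 2, with $g=q/\pi$, $f=\mathbf 1$ and $\kappa_0=\log(2|\Sigma|)$, gives $1\le L^{Cm^2}e^{-L}$. Hence $L=O(m^2\log m)$. ∎

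## 5 Probabilistic automata and probabilistic residual automata

### 5.1 Small residual approximations

Once a word has been forbidden, its extensions are free to name the states.

**Proposition 3.** *There is an absolute constant $C$ such that, if $|\Sigma|\ge2$ and $p$ is generated by a PA with $n$ states, then $N(p,\delta)\le Cn\sqrt{\log1/\delta}$ for all small enough $\delta$.*

*Proof.* Take $g$ and $\zeta$ from Theorem 1. Since the length distribution of $p$ has an exponential tail, $\|p\odot g-p\|\le2^{-k^2/2}$ for all large $k$.

Let $s_0,\dots,s_{m-1}$ be the states of a trimmed nonnegative automaton for $p\odot g$, where $m=O(nk)$. Each of them generates a nonzero summable series. Since $g(\zeta w)=0$ for every $w$, the word $\zeta$ reaches none of them.

Put $h=2k+3$. Add states $c_0,\dots,c_{h+m-1}$ with terminal weight $0$, and add the transitions
$$c_i\xrightarrow{a}c_{i+1}\ \ (i<h+m-1),\qquad c_i\xrightarrow{b}c_0\ \ (i<h),\qquad c_{h+i}\xrightarrow{b}s_i\ \ (0\le i<m),$$
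each with weight $1/(2|\Sigma|)$. Give $c_0$ a positive initial weight. The outgoing weights of each new state sum to at most $1/2$. The added mass is therefore finite, and we can choose the initial weight so that it is at most $2^{-k^2/2}$.

Since $\zeta$ has no factor $a^h$, the word $\zeta b$ isolates $c_0$. Consequently, $\zeta ba^i$ isolates $c_i$, and $\zeta ba^{h+i}b$ isolates $s_i$. By Proposition 1, normalization gives a PRA with $2m+h=O(nk)$ states. It at most doubles the distance to $p$, which is thus at most $4\cdot2^{-k^2/2}$. Take $k=\lceil\sqrt{2\log_2(4/\delta)}\rceil$. ∎

### 5.2 The exponent one half is optimal

**Proposition 4.** *For the language $p_0$ of Example 1, there is $c>0$ such that, for all small enough $\delta$,*
$$N(p_0,\delta)\ge c\sqrt{\frac{\log1/\delta}{\log\log1/\delta}}.$$

*Proof.* Let a PRA with $m$ states generate $q$, with $\|q-p_0\|\le\delta$. By Proposition 1, we may assume that each state $s$ is isolated by a word $w_s$ of length less than $2^m$. Define $L$ by $e^{-L}=4\delta$. We may assume that $L\ge\max(m,2)$.

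Apply Proposition 2 with $\kappa_0=\log(2|\Sigma|)$ to
$$g(w)=4(2|\Sigma|)^{|w|}q(w),\qquad f(w)=1+\tfrac32\,2^{-|w|}.$$
We obtain a subautomaton whose series $g'$ is within $\eta=L^{Cm^2}e^{-L}$ of $f$ on all words of length at most $2^{m+1}$. It suffices to prove that
$$\eta\ge3^{-m}/100,\tag{5}$$
since this gives $L=O(m^2\log L)$. We may assume that $\eta\le1/100$. From now on, we work in the subautomaton.

For each remaining state $s$, the word $w_s$ reaches no other state, and $g'(w_s)>0$. Hence $w_s$ still isolates $s$. Rescale the states so that $s$ generates $h_s=\dot w_sg'$, and let $\mu$ denote the rescaled transition matrices. With $x_s=\frac32\,2^{-|w_s|}$, we have
$$\left|h_s(v)-1-x_s2^{-|v|}\right|\le\eta\qquad(|v|\le2).$$

Fix a letter $a$. On the series $v\mapsto\alpha+\beta2^{-|v|}$, the two linear forms
$$h\mapsto2h(a)-h(\varepsilon),\qquad h\mapsto2h(\varepsilon)-2h(a)$$
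take the values $\alpha$ and $\beta$. Pointwise errors of $\eta$ change these values by at most $3\eta$ and $4\eta$. Apply both forms to $\dot bh_s=\sum_{s'}\mu(b)[s,s']h_{s'}$, where $b$ is any letter. We get
$$0.9\le\sum_{s'}\mu(b)[s,s']\le1.1,\qquad\Bigl|\sum_{s'}\mu(b)[s,s']\,x_{s'}-\tfrac12x_s\Bigr|\le9\eta.\tag{6}$$

Let $s_0$ minimize $x_s$. By (6), $0.9x_{s_0}\le\frac12x_{s_0}+9\eta$, so $x_{s_0}\le23\eta$.

Put $R_0=\{s_0\}$. Obtain $R_{i+1}$ by adding to $R_i$ every state all of whose successors, under some one letter, lie in $R_i$. By (6), such a state satisfies $x_s\le2.2\max_{s'\in R_i}x_{s'}+18\eta$. By induction, $x_s\le23\cdot3^i\eta$ on $R_i$.

There are at most $m$ states, so $R_{m+1}=R_m$. By backward induction on the prefixes of $w_{s_0}$, every state reached by such a prefix belongs to $R_m$. In particular, all the initial states do.

Finally, apply the two linear forms to the expression of $g'$ as a nonnegative combination of the $h_s$ over the initial states. As in (6), we obtain
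$$\tfrac32\le1.1\cdot23\cdot3^m\eta+9\eta,$$
which implies (5). ∎

Propositions 3 and 4 together answer our question.

**Theorem 2.** *Let $|\Sigma|\ge2$. Every stochastic language $p$ generated by a PA satisfies $N(p,\delta)=O(\sqrt{\log1/\delta})$. The language $p_0$, which is generated by a PA with two states, satisfies*
$$N(p_0,\delta)=(\log1/\delta)^{1/2+o(1)}.$$

**Remark.** Suppose that we only allow approximations $q$ for which $q(w)/p_0(w)$ grows subexponentially with $|w|$. Then no state is deleted in Proposition 2, and (4) and (5) give $L=O(m^2)$. The approximations of $p_0$ built in Proposition 3 are of this kind: for fixed $k$, all the series of Section 3 grow at most polynomially, and the added transitions have weight $1/(2|\Sigma|)$. Under this restriction, the least number of states is therefore exactly $\Theta(\sqrt{\log1/\delta})$.

### 5.3 Exact conversion is undecidable

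We use a reduction from the following undecidable problem [SS78]: given a linear representation over $\mathbb Z$, does its series take a negative value?

**Theorem 3.** *It is undecidable whether a PA with rational parameters is equivalent to a PRA. When an equivalent PRA exists, its least number of states is not bounded by any computable function of the given PA.*

*Proof.* Let $r$ be a rational series over $\mathbb Z$. Replacing $r$ with $2r+\mathbf 1$, we may assume that it never vanishes. Add a letter $\#$ and put
$$r(w_0\#\cdots\#w_j)=r(w_0)\cdots r(w_j).$$
The extended series is rational, and it takes a negative value if and only if the original one does. Let $\Sigma$ be the extended alphabet.

For a small enough rational $\theta>0$, the series $s(w)=\theta^{|w|+1}r(w)$ has a computable representation with
$$\sum_i|\lambda[i]|\le1,\qquad\sum_j|\mu(a)[i,j]|\le\tfrac12,\qquad|\gamma[i]|\le1.$$
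As in [Tur69], we remove the signs by adding a constant. The series $\mathbf 1\pm s_i$ are nonnegative. By the inequalities above, their convex hull contains $\mathbf 1+s$ and is stable under every $\dot a$. So we can compute a PA with rational parameters whose language $p$ is proportional to $(2|\Sigma|)^{-|w|}(1+s(w))$.

Let $K$ be the convex hull of the series $\dot us$, and let $V$ be their span. The coefficients of each element of $V$ tend to $0$ with the length, so $\mathbf 1\notin V$. By Proposition 1, $p$ is therefore generated by a PRA if and only if $K$ is a polytope. Note also that $\dot us\to0$ in $V$ as $|u|\to\infty$.

- Suppose that $r$ is positive. Every element of $K$ is then positive at $\varepsilon$. Thus $0$ belongs to the closure of $K$ but not to $K$, and $K$ is not a polytope.
- Suppose that $r(w)<0$ for some $w$. For every $u$, the series $v\mapsto s(w\#uv)$ is a negative multiple of $\dot us$. Hence the convex hull of finitely many of the $\dot us$ contains a neighbourhood of $0$ in $V$. This neighbourhood contains $\dot us$ for all long enough $u$, so $K$ is a polytope.

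This proves the first assertion.

If $p$ is generated by a PRA with at most $m$ states, then by Proposition 1 the residuals $u^{-1}p$ with $|u|<2^m$ span a cone which is stable under every $\dot a$. Conversely, if this cone is stable, then $p$ is generated by a PRA. For a given $m$, stability can be decided by linear programming [DE06, Section 2.5]. A computable bound on $m$ would therefore contradict the first assertion. ∎

## 6 Conclusion

Exact and approximate conversion to residual form behave very differently. One cannot decide whether an exact conversion exists, and its size has no computable bound. An approximate conversion always exists, with an error that decreases like $e^{-cm^2}$ in the number $m$ of states, and the exponent $2$ cannot be improved.

The states of our approximations are isolated only by words of extremely small probability. Residuality alone therefore does not make the states visible in a sample. It would be useful to know how $N(p,\delta)$ changes when the isolating words must have probability above a given threshold. Two other questions remain open: the factor $\sqrt{\log\log1/\delta}$ between Propositions 3 and 4, and the case of a one-letter alphabet, where the construction of Section 3 is not available.
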